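\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{For which P-finite recurrences does the\\ Gerhold--Kauers procedure always terminate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The procedure of Gerhold and Kauers tries to prove that a P-finite sequence is
nonnegative by lengthening an induction hypothesis until quantifier elimination
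confirms the induction step. Kauers and Pillwein gave sufficient conditions for
its termination on balanced recurrences of order two and three. We give a
necessary and sufficient condition for the procedure to terminate for all
initial values. It applies to every P-finite recurrence over the real algebraic
numbers, of any order and balanced or not, and it is decidable. If there is just
one dominant eigenvalue and it is positive, the condition says that this
eigenvalue is simple and that no other eigenvalue is positive. In order three,
this proves the conjecture of Kauers and Pillwein in its formulation by roots.
\end{abstract}

\section{Introduction}

A linear recurrence with polynomial coefficients makes it easy to compute any
given term of a sequence, but it says little at first sight about whether all
terms are nonnegative. The first general tool for this question was the
procedure of Gerhold and Kauers~\cite{GK}. For longer and longer runs of
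consecutive terms, it asks a quantifier elimination algorithm whether
nonnegativity of the run forces nonnegativity of the next term. If the answer is
ever yes, only finitely many terms remain to be inspected. If not, the procedure
may run forever, and no number of failed attempts shows that the next attempt
will fail too.

Kauers and Pillwein~\cite{KP} asked for criteria that predict the outcome. For
balanced recurrences of order two with eigenvalues $1$ and $u$, where $|u|<1$,
they proved termination for $u<0$ and explained the failure for $u>0$. For order
three they found part of the region of termination and stated a conjecture about
the rest. They also analyzed a variant of the procedure for generic initial
values. Pillwein~\cite{P} obtained further termination conditions for procedures
of this kind, some of them for higher order, and Nuspl and Pillwein~\cite{NP}
compared the procedures on recurrences with constant coefficients. In that
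special case the question amounts to asking which recurrences imply a recurrence
with nonnegative coefficients. This was answered by Roitman and
Rubinstein~\cite{RR}, with a correction by Benvenuti and Farina~\cite{BF}; see
also Handelman~\cite{Han}.

Later work has mostly turned to other procedures. Ibrahim and
Salvy~\cite{IS1,IS2} decide positivity in any order when there is a unique and
simple dominant eigenvalue and the initial values avoid a certain hyperplane.
Ibrahim~\cite{I} treats some recurrences with several dominant eigenvalues,
Hagihara and Kawamura~\cite{HK} treat order two, and Hagihara~\cite{H} treats
some recurrences of order three with a multiple dominant eigenvalue. These
general results also leave out exceptional initial values. Guarantees for all
initial values are available for narrower classes, see for
instance~\cite{NOW,HK}. The original procedure has no exceptional initial
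values: once its induction step is established, it decides every solution of the
recurrence. To our knowledge, it has remained open for which recurrences this
happens, and whether one can tell by an algorithm.

We answer both questions. Theorem~\ref{thm:main} characterizes the P-finite
recurrences over the real algebraic numbers on which the procedure terminates
for all initial values, and shows that this property is decidable. There is no
restriction on the order, on the degrees of the coefficients, or on the
eigenvalues. For a single, positive dominant eigenvalue, the answer can be read
off from the eigenvalues (Corollary~\ref{cor:one}). This extends Theorem~2
of~\cite{KP} to an equivalence in every order, and it settles the conjecture
of~\cite{KP}, whose displayed inequality needs a correction
(Corollary~\ref{cor:three}). Most of the work goes into the case where the
dominant eigenvalues differ by roots of unity. There the answer is determined
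neither by the eigenvalues nor by any fixed number of terms in the expansions of
the coefficients at infinity. We replace the infinite sequence of formulas
tested by the procedure with finitely many explicit formulas.

Throughout, ``the procedure'' means Algorithm~1 of~\cite{KP}, that is, the
method of~\cite{GK} applied to a single linear recurrence. We make no claim about
deciding positivity for the recurrences on which it fails.

\section{Preliminaries}

Let $K$ be the field of real algebraic numbers. We consider recurrences
\begin{equation}\label{eq:rec}
  p_0(n)f(n)+p_1(n)f(n+1)+\dots+p_r(n)f(n+r)=0\qquad(n\in\N)
\end{equation}
with $r\ge1$ and $p_0,\dots,p_r\in K[x]$. As usual, we assume that $p_0$ is not
the zero polynomial and that $p_r$ has no root in~$\N$. This can be arranged by
discarding finitely many terms of~$f$ and, if $p_0=0$, lowering the order.

For $\kappa\in\Q$, let $I_\kappa$ be the set of indices $i$ for which
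$\deg p_i+\kappa i$ is maximal, and put
\[
  \chi_\kappa(z)=\sum_{i\in I_\kappa}\lc(p_i)\,z^{\,i-\min I_\kappa}.
\]
We call $\kappa$ an \emph{exponent} of the recurrence if $\chi_\kappa$ is not
constant. The exponents correspond to the upper edges of the convex hull of the
points $(i,\deg p_i)$, so $\sum_\kappa\deg\chi_\kappa=r$. The roots of
$\chi_\kappa$, all of which are nonzero, are the \emph{eigenvalues} with
exponent~$\kappa$. Informally, such an eigenvalue $\lambda$ stands for growth
like $n!^\kappa\lambda^n$. Eigenvalues with different exponents count as
different even if they are equal as numbers.

Let $\kappa_0$ be the largest exponent. The eigenvalues with exponent $\kappa_0$
are called \emph{upper} and all others \emph{lower}. The upper eigenvalues of
largest modulus are \emph{dominant}. A recurrence is \emph{balanced} in the
sense of~\cite{KP} exactly when $0$ is its only exponent, and then $\chi_0$ is
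its characteristic polynomial.

We write $S$ for the shift, $(S\gamma)(k)=\gamma(k+1)$, and say that a sequence
$\gamma$ \emph{solves} a polynomial $P$ if $P(S)\gamma=0$. For complex
$\lambda$, the inequality $\lambda>0$ means that $\lambda$ is real and positive.
The following facts are well known; compare~\cite{BG}.

\begin{lemma}\label{lem:osc}
Let $P\in\R[z]$ with $P(0)\ne0$.
\begin{enumerate}
\item[(i)] Let $\gamma\colon\Z\to\R$ be a nonzero solution of $P$ with
$\gamma(k)\ge0$ for all $k<0$. Then one of the roots of least modulus of the
minimal polynomial of $\gamma$ is positive.
\item[(ii)] If $P$ has no positive root, there is an $N$ such that no nonzero
solution $\gamma\colon\Z\to\R$ of $P$ has $N$ consecutive nonnegative terms.
\end{enumerate}
\end{lemma}
\begin{proof}
The poles of $\sum_{k\ge1}\gamma(-k)t^k$ are the roots of the minimal polynomial
of~$\gamma$. By Pringsheim's theorem~\cite[Thm.~IV.6]{FS}, a power series with
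nonnegative coefficients and radius of convergence $R\in(0,\infty)$ is singular
at~$R$. This gives~(i). If (ii) failed, there would be solutions $\gamma_N$ of
norm~$1$ that are nonnegative on $[-N,-1]$, for every~$N$. The solution space
has finite dimension, so they have a limit point, and it contradicts~(i).
\end{proof}

\section{Proving Positivity by Induction}

\subsection{The Procedure}

Let $y_0,\dots,y_{r-1}$ be variables. The equations
$\sum_ip_i(x+k)y_{k+i}=0$ for $k\ge0$ define $y_r,y_{r+1},\dots$ as linear forms
in these variables with coefficients in $K(x)$. For $\varrho\ge r$ put
\[
  \Phi(\varrho,x):=\forall\,y_0,\dots,y_{r-1}:
  (y_0\ge0\land\dots\land y_{\varrho-1}\ge0)\Longrightarrow y_\varrho\ge0 .
\]
Let $\Phi(\varrho)$ state that $\Phi(\varrho,x)$ holds for all real $x\ge0$
other than the poles of the coefficients.

\begin{algorithm}[\cite{GK,KP}]\label{algo}\leavevmode\\
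\textit{Input:} a recurrence~\eqref{eq:rec} and $f(0),\dots,f(r-1)\in K$.\\
\textit{Output, if any:} whether $f(n)\ge0$ for all $n\in\N$.
\begin{tabbing}
\quad 1\quad\=\textbf{for} $n=0,1,2,\dots$ \textbf{do}\\
\quad 2\>\qquad\textbf{if} $n\ge r$ and $\Phi(n)$ \textbf{then return} True\\
\quad 3\>\qquad\textbf{if} $f(n)<0$ \textbf{then return} False
\end{tabbing}
\end{algorithm}

We call the recurrence \emph{inductive} if $\Phi(\varrho)$ is true for
some~$\varrho$. In that case Algorithm~\ref{algo} terminates for all initial
values. Otherwise it runs forever on every nonnegative solution, including the
zero solution. Our task is therefore to recognize the inductive recurrences.

\subsection{A Reformulation}

Only large values of $x$ matter, and it is convenient to let $x$ be infinitely
large. Let $F=\bigcup_{q\ge1}\R((x^{-1/q}))$ be the field of real Puiseux series
in $1/x$, in which a series is positive if its leading coefficient is. We write
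$\deg a$ for the exponent of the leading term of~$a$, with $\deg0=-\infty$, and
$o(1)$ for any element of negative degree. If $\deg a\le0$, then $\st a\in\R$
denotes the coefficient of $x^0$ in~$a$.

The field $F$ is real closed. By quantifier elimination~\cite{BPR}, a first
order formula with real parameters and one free variable is equivalent, over
$\R$ and over $F$, to one and the same Boolean combination of polynomial sign
conditions. It therefore holds for all sufficiently large real numbers if and
only if it holds in $F$ for the element~$x$. We refer to this as
\emph{transfer}.

A \emph{formal solution} is a sequence $f\colon\Z\to F$ with
\[
  p_0(x+k)f(k)+\dots+p_r(x+k)f(k+r)=0\qquad(k\in\Z).
\]
The formal solutions form an $F$-vector space $V$ of dimension~$r$, and all
terms of a given $f\in V$ lie in a single field $\R((x^{-1/q}))$. Define
$(Tf)(k)$ by substituting $x-1$ for $x$ in $f(k+1)$. Then $T$ is an $\R$-linear
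bijection of $V$, and
\begin{equation}\label{eq:T}
  (Tf)(k)=f(k+1)\,(1+o(1))\qquad(k\in\Z).
\end{equation}
So $T$ shifts signs, zeros and leading terms.

\begin{lemma}\label{lem:formal}
The recurrence is inductive if and only if there is a $\varrho$ such that no
formal solution has $\varrho$ consecutive nonnegative terms and a negative term
somewhere after them.
\end{lemma}
\begin{proof}
We may assume $\varrho\ge r$. By~\eqref{eq:T}, the stated property of $\varrho$
is equivalent to the truth of $\Phi(\varrho,x)$ in~$F$. By transfer, it is
equivalent to the truth of $\Phi(\varrho,x)$ for all large real~$x$, which
follows from $\Phi(\varrho)$. For the converse we shift the hypothesis as in the
proof of~\cite[Thm.~2]{KP}. Let $\Phi(\varrho,x)$ hold for $x\ge\xi$, where
$\xi\in\N$ exceeds the real roots of~$p_r$. For $x\ge0$, the last $\varrho$
hypotheses and the conclusion of $\Phi(\varrho+\xi,x)$ form an instance of
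$\Phi(\varrho,x+\xi)$. Hence $\Phi(\varrho+\xi)$ is true.
\end{proof}

\subsection{The Shape of Formal Solutions}

Call a sequence $g\colon\Z\to\R((x^{-1/q}))$ \emph{$\kappa$-bounded} if
$\deg g(k)-\kappa k$ is bounded above. If such a $g$ is nonzero, there are
unique $\ell\in\Q$ and nonzero $\gamma\colon\Z\to\R$ with
\[
  g(k)=x^{\ell+\kappa k}\,(\gamma(k)+o(1))\qquad(k\in\Z).
\]
We call $\ell$ the \emph{level} and $\gamma$ the \emph{leading sequence} of~$g$.
The zero sequence has level $-\infty$. If $g_1,\dots,g_m$ have level $0$ and
their leading sequences are linearly independent over~$\R$, then $\sum a_ig_i$
has level $\max\deg a_i$ for all $a_i\in F$. In particular, the $g_i$ are
linearly independent over~$F$.

Let $V_\kappa$ be the space of $\kappa$-bounded formal solutions. It is stable
under $T$ and $T^{-1}$. The next lemma is a form of the classical decomposition
of a difference equation by its Newton polygon (see~\cite{vdPS}). We include a
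direct proof.

\begin{lemma}\label{lem:dec}
The leading sequences of the nonzero elements of $V_\kappa$ are exactly the
nonzero real solutions of $\chi_\kappa$. Moreover $V=\bigoplus_\kappa V_\kappa$
and $\dim V_\kappa=\deg\chi_\kappa$.
\end{lemma}
\begin{proof}
Write $f(k)=x^{\ell+\kappa k}\sum_{j\ge0}\gamma_j(k)x^{-j/q}$ with
$q\kappa\in\Z$, and compare powers of~$x$. The sequence $f$ is a formal solution
if and only if $\chi_\kappa(S)\gamma_0=0$ and, for every $j\ge1$, the sequence
$\chi_\kappa(S)\gamma_j$ equals a certain sequence determined by
$\gamma_0,\dots,\gamma_{j-1}$. Since $\chi_\kappa(S)$ is surjective on $\R^\Z$,
every solution $\gamma_0$ of $\chi_\kappa$ can be continued. This proves the
first claim and gives $\dim V_\kappa\ge\deg\chi_\kappa$.

A nonzero solution of $\chi_\kappa$ is nonzero at infinitely many $k>0$. So in a
sum of nonzero elements of distinct spaces $V_\kappa$, the summand with the
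largest $\kappa$ has strictly larger degree than the others at some~$k$. The sum
of the $V_\kappa$ is therefore direct, and $\sum\deg\chi_\kappa=r$ completes the
proof.
\end{proof}

For $d\ge1$ and $s\in\Z$, the sequence $k\mapsto f(s+dk)$ is the
\emph{$d$-section of $f$ at $s$}. If $f\in V_\kappa$, this section is
$d\kappa$-bounded. Its leading sequence need not be a section of the leading
sequence of $f$, because the latter may vanish on the whole residue class. It
nevertheless involves no new roots.

\begin{lemma}\label{lem:sec}
For every exponent $\kappa$ and every $d\ge1$ there is a nonzero
$P_{\kappa,d}\in\R[z]$ whose roots are $d$th powers of roots of $\chi_\kappa$
and which is solved by the leading sequence of every nonzero $d$-section of an
element of~$V_\kappa$.
\end{lemma}
\begin{proof}
By~\eqref{eq:T} it suffices to consider sections at~$0$. Each of them can be
scaled to level~$0$, so their leading sequences together with $0$ form a real
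vector space~$\Gamma$. By the remark on linear independence, $\dim\Gamma\le r$.

Let $R(z)=\prod(z-\lambda^d)$, where $\lambda$ runs through the roots of
$\chi_\kappa$ with multiplicities. Then $\chi_\kappa(z)$ divides $R(z^d)$. The
operator $x^{-\kappa}T$ preserves levels in $V_\kappa$ and acts as $S$ on
leading sequences. Hence $D=R\bigl((x^{-\kappa}T)^d\bigr)$ lowers the level of
every nonzero element of~$V_\kappa$. For a fixed $f$, the levels of all nonzero
$D^Nf$ have a common denominator, so the level of $D^Nf$ tends to $-\infty$. Now
if $f(dk)=x^{\ell+d\kappa k}(\gamma(k)+o(1))$, then
\[
  (D^Nf)(dk)=x^{\ell+d\kappa k}\bigl((R(S)^N\gamma)(k)+o(1)\bigr).
\]
Thus $R(S)^N\gamma=0$ for large~$N$. As $\Gamma$ has finite dimension, one power
of $R$ serves for all $\gamma\in\Gamma$.
\end{proof}

\begin{lemma}\label{lem:run}
Let $d\ge1$, and let $\mathcal E$ be a set of exponents such that no eigenvalue
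$\lambda$ with exponent in $\mathcal E$ satisfies $\lambda^d>0$. Then there is
an $N$ with the following property. Let $g=\sum g_\kappa$ be a $d$-section of a
formal solution, decomposed according to Lemma~\ref{lem:dec}, where $g_\kappa$
has level $\ell_\kappa$ and not all $g_\kappa$ are zero. If $g$ is nonnegative
at $N$ consecutive indices, then at one of these indices $k$ the maximum of the
numbers $\ell_\kappa+d\kappa k$ is attained by a single $\kappa$, and
$\kappa\notin\mathcal E$.
\end{lemma}
\begin{proof}
The integers $k$ at which $\kappa$ alone attains the maximum form an interval
$J_\kappa$, and at most $r^2$ integers lie in none of these intervals. On
$J_\kappa$ we have $g(k)=x^{\ell_\kappa+d\kappa k}(\gamma_\kappa(k)+o(1))$,
where $\gamma_\kappa$ is the leading sequence of~$g_\kappa$. So $g(k)\ge0$
implies $\gamma_\kappa(k)\ge0$ there. For $\kappa\in\mathcal E$, the polynomial
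$P_{\kappa,d}$ has no positive root. By Lemma~\ref{lem:osc}(ii), a nonnegative
run of $g$ then meets $J_\kappa$ in at most $N_\kappa$ points, with $N_\kappa$
independent of~$g$. Take $N=1+r^2+\sum_{\kappa\in\mathcal E}N_\kappa$.
\end{proof}

\section{Terminating and Nonterminating Cases}

We first dispose of the recurrences without a positive eigenvalue. For the
others we derive necessary conditions on the eigenvalues, complete them to a
criterion, and finally specialize to order three.

\subsection{No Positive Eigenvalue}

\begin{theorem}\label{thm:none}
A recurrence without a positive eigenvalue is inductive.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:run} with $d=1$ and the set of all exponents. It shows that
a formal solution with $N$ consecutive nonnegative terms is zero. Now use
Lemma~\ref{lem:formal}.
\end{proof}

\subsection{Conditions on the Eigenvalues}

Consider the following conditions.
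\begin{enumerate}
\item[(A)] There is exactly one positive eigenvalue $\lambda_0$, and it is
dominant.
\item[(B)] Every dominant eigenvalue is a simple root of $\chi_{\kappa_0}$ and
is equal to $\lambda_0$ times a root of unity. If $h$ is the least common
multiple of the orders of these roots of unity, then no other upper eigenvalue
$\lambda$ satisfies $\lambda^h>0$.
\end{enumerate}
Conditions of this kind are familiar from the case of constant
coefficients~\cite{RR,Han,BF}. The last paragraph of the following proof is the
classical argument for that case.

\begin{theorem}\label{thm:nec}
An inductive recurrence with a positive eigenvalue satisfies
\textup{(A)} and \textup{(B)}.
\end{theorem}
\begin{proof}
Take $\varrho$ from Lemma~\ref{lem:formal}, and let $\lambda_0>0$ be any
positive eigenvalue, with exponent~$\kappa$. Suppose $\kappa<\kappa_0$. Choose
$b\in V_\kappa$ with leading sequence $\lambda_0^k$, and $f\in V_{\kappa_0}$
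whose leading sequence is negative at infinitely many $k>0$. For large $M$, the
formal solution $b+x^{-M}f$ is positive at $0,\dots,\varrho-1$ and negative at
some later index. This is a contradiction, so every positive eigenvalue is
upper.

Let $\gamma$ solve $\chi_{\kappa_0}$. If $\gamma(0),\dots,\gamma(\varrho-1)$ are
positive, then so are the corresponding terms of a formal solution with leading
sequence $\gamma$, and hence $\gamma(\varrho)\ge0$. Applying this to
$\gamma(k)+\varepsilon\lambda_0^k$ and letting $\varepsilon\to0$, we get the
same conclusion when $\gamma(0),\dots,\gamma(\varrho-1)$ are merely nonnegative.
By Farkas' lemma there are $c_i\ge0$ such that
$\gamma(\varrho)=\sum_{i<\varrho}c_i\gamma(i)$ for all solutions~$\gamma$. Since
the solution space is shift invariant, $\chi_{\kappa_0}$ divides
\[
  z^\varrho\,(1-H(z)),\qquad\text{where }H(z)=\sum_{i=0}^{\varrho-1}c_iz^{i-\varrho}.
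\]

We have $H(\lambda_0)=1$, so $H$ is strictly decreasing on $(0,\infty)$. Every
upper eigenvalue $\lambda$ satisfies $1=H(\lambda)\le H(|\lambda|)$. This
gives~(A). If $|\lambda|=\lambda_0$, equality forces
$(\lambda/\lambda_0)^{\varrho-i}=1$ whenever $c_i>0$. Then $\lambda/\lambda_0$
is a root of unity, and $\lambda$ is simple because
$\lambda H'(\lambda)=\lambda_0H'(\lambda_0)\ne0$. It also follows that $h$
divides $\varrho-i$ whenever $c_i>0$. So an upper eigenvalue with $\lambda^h>0$
satisfies $H(|\lambda|)=H(\lambda)=1$ and is dominant.
\end{proof}

\subsection{The Full Criterion}

Suppose that (A) and (B) hold. The dominant eigenvalues then describe, up to
scaling, a pattern of period~$h$. Two obstacles remain. The pattern may drift
slowly, so that the terms in one residue class eventually cross zero. Or it may
vanish on a residue class, where a lower eigenvalue then determines the sign for
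a long time. Both can be detected by formulas of the same kind.

Let $\gamma=(\gamma_0,\dots,\gamma_{h-1})$ be a tuple of polynomials in $k$,
each of which is zero or of the form $1-\beta_sk$ with $\beta_s\in\R$. Put
\begin{align*}
 \Pi(\gamma):={}&\forall\,\varepsilon>0\ \exists\,\xi\ \forall\,x\ge\xi\
   \exists\,y_0,\dots,y_{r-1}\ \exists\,a_0,\dots,a_{h-1}>0:\\
 &\qquad\bigwedge_{s=0}^{h-1}\ \bigwedge_{k=0}^{r+1}\
   \Bigl|\frac{y_{s+hk}}{a_s\,(\lambda_0x^{\kappa_0})^{s+hk}}-\gamma_s(k)\Bigr|
   \le\varepsilon\,\gamma_s(0).
\end{align*}
Since $\kappa_0$ is rational, this can be written as a first order formula over
the reals in the parameters~$\beta_s$, with coefficients in~$K$. From now on,
let $d$ be the largest divisor of $h$ for which $\Pi$ holds for the tuple
\begin{equation}\label{eq:d}
  \gamma_s=0\quad\text{if }d\mid s,\qquad\gamma_s=1\quad\text{otherwise.}
\end{equation}
The divisor $1$ always qualifies. Our last two conditions are these.
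\begin{enumerate}
\item[(C)] There are no $\beta_0,\dots,\beta_{h-1}\in[0,1]$ with
$\max_s\beta_s=1$ and $\Pi(1-\beta_0k,\dots,1-\beta_{h-1}k)$.
\item[(D)] No lower eigenvalue $\lambda$ satisfies $\lambda^d>0$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Algorithm~\ref{algo} terminates for all initial values of a
recurrence~\eqref{eq:rec} if and only if the recurrence has no positive
eigenvalue or satisfies \textup{(A), (B), (C)} and \textup{(D)}. It is decidable
whether this is the case.
\end{theorem}

The proof needs three more lemmas, in which we assume (A) and~(B). To simplify
the notation, we replace every formal solution $f$ by
$k\mapsto f(k)/(\lambda_0x^{\kappa_0})^k$, and $T$ by the map induced by
$(\lambda_0x^{\kappa_0})^{-1}T$. This preserves signs and~\eqref{eq:T}.
Lemmas~\ref{lem:dec}--\ref{lem:run} remain valid once every exponent is reduced
by $\kappa_0$ and every eigenvalue is divided by~$\lambda_0$. We may thus work
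with
\[
  \kappa_0=0\qquad\text{and}\qquad\lambda_0=1 .
\]
Fix $e\in V_0$ with $e(k)=1+o(1)$ for all~$k$.

A tuple $(\gamma_0,\dots,\gamma_{h-1})$ of polynomials in $\R[k]$, of any
degree, is called a \emph{profile} if for every real $\varepsilon>0$ and every
$N\in\N$ there is an $f\in V$, a \emph{witness}, with these properties:
\begin{itemize}
\item if $\gamma_s=0$, then $f(s+hk)=0$ for all $k\ge0$;
\item if $\gamma_s\ne0$, then there is a positive $a_s\in F$ with
$|f(s+hk)/a_s-\gamma_s(k)|\le\varepsilon$ for $k=0,\dots,N$.
\end{itemize}
Each residue class thus has its own scale~$a_s$. For example, $e$ is a witness
for $(1,\dots,1)$.

\begin{lemma}\label{lem:Pi}
\textup{(i)} An $h$-section of a formal solution that vanishes for
$k=0,\dots,r-1$ vanishes for all $k\ge0$.

\textup{(ii)} A tuple $\gamma$ whose entries are zero or of the form
$1-\beta_sk$ is a profile if and only if $\Pi(\gamma)$ holds.
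\end{lemma}
\begin{proof}
Consider the $h$-sections $g$ of formal solutions for which $\deg g(k)\le0$ for
all $k\ge0$. By~\eqref{eq:T}, the sequences $(\st g(k))_{k\ge0}$ all arise from
sections at~$0$, and they form a shift invariant real vector space. Its
dimension is at most~$r$, because sections whose sequences $\st g$ are
independent over $\R$ are independent over~$F$. So they all solve one monic
polynomial $P$ of degree at most~$r$.

Now let $g$ be any $h$-section that is not zero on all of~$\N$. No exponent is
positive, so $\deg g(k)$ attains a maximum $\ell$ on~$\N$. Then
$\st(x^{-\ell}g)$ is a nonzero solution of $P$ and cannot begin with $r$ zeros.
Hence the maximum is attained at some $k<r$. This proves~(i).

By transfer and~(i), the formula $\Pi(\gamma)$ says that witnesses exist for
$N=r+1$ and every~$\varepsilon$. Take such a witness $f$, an $s$ with
$\gamma_s\ne0$, and put $g(k)=f(s+hk)/a_s$. Then $\deg g(k)\le0$ for $k<r$, and
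hence for all $k\ge0$. The sequence $\st g-\gamma_s$ solves $(z-1)^2P$, and its
first $r+2$ terms are at most $\varepsilon$ in absolute value. Its terms up to
any index $N$ are therefore bounded by $C_N\varepsilon$, where $C_N$ depends
only on $P$ and~$N$. So witnesses exist for all $N$ and~$\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:ops}
Each of the following operations turns a profile $\gamma$ into a profile:
\begin{enumerate}
\item[(i)] multiplying the entries by positive real numbers, or passing to
$(\gamma_1,\dots,\gamma_{h-1},S\gamma_0)$;
\item[(ii)] given a second profile $\gamma'$, replacing every zero entry
$\gamma_s$ by $\gamma'_s$;
\item[(iii)] given $Q\in\R[z]$, replacing $\gamma_s$ by $Q(S)\gamma_s$ for every
$s$ with $Q(S)\gamma_s\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ and $f'$ be witnesses for $\gamma$ and~$\gamma'$. For (i), rescale the
$a_s$ or use~$Tf$. For (ii), use $f+x^{-M}f'$ with $M$ large. For (iii), use
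$(Q(T^h)+\eta)f$ with a small real $\eta>0$. Sections that vanish for $k\ge0$
continue to do so. By~\eqref{eq:T}, each of the other sections, divided by
$a_s$, is as close as we like to $Q(S)\gamma_s+\eta\gamma_s$ on a given finite
range, provided that $f$ is chosen accurately enough after $\eta$ has been
fixed. Keep the scale $a_s$ if $Q(S)\gamma_s\ne0$, and use the scale $\eta a_s$
otherwise.
\end{proof}

Call a profile \emph{positive} if each of its nonzero entries is positive for
all sufficiently negative~$k$.

\begin{lemma}\label{lem:pos}
Let $\gamma$ be a positive profile.
\begin{enumerate}
\item[(i)] If \textup{(C)} holds, then all entries of $\gamma$ are constant.
\item[(ii)] The zero set $\{s:\gamma_s=0\}\subseteq\Z/h\Z$ is a union of residue
classes modulo~$d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:ops}(iii) with $Q=1-z$ lowers the degree of every nonconstant
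entry by one and leaves the constant entries alone. It preserves positivity and
the zero set.

(i) Suppose some entry is not constant. Repeat this operation until the largest
degree is~$1$, and replace the zero entries by $1$ using
Lemma~\ref{lem:ops}(ii). Every entry is now a positive constant or has the form
$\mu_s-\nu_sk$ with $\nu_s>0$. The choice $Q=1+t(1-z)$ replaces $\mu_s$ by
$\mu_s+t\nu_s$. Choose $t\in\R$ so that the least of the numbers $\mu_s/\nu_s+t$
equals~$1$, and divide every entry by its value at~$0$. By
Lemma~\ref{lem:Pi}(ii), the resulting profile violates~(C).

(ii) Repeating the operation until all entries are constant shows that the zero
set of $\gamma$ is also the zero set of a profile with entries in $\{0,1\}$. The
family of all such zero sets contains $\Z/h\Z$. By Lemma~\ref{lem:ops}(i)
and~(ii), it is closed under translation and intersection. Let $Z_0$ be its
smallest member containing~$0$. Then $Z_0+t$ is its smallest member
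containing~$t$. In particular $Z_0+t\subseteq Z_0$ for $t\in Z_0$, so $Z_0$ is a
subgroup, and every member is a union of cosets of~$Z_0$. Being the smallest
subgroup in the family, $Z_0$ equals $d\Z/h\Z$ by Lemma~\ref{lem:Pi}(ii) and the
definition of~$d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The existence of a positive eigenvalue and conditions (A) and (B) can be checked
by computing with algebraic numbers. When (A) and (B) hold, quantifier
elimination decides (C) and determines~$d$, after which (D) can be checked. So
the criterion is decidable. In view of Theorems~\ref{thm:none}
and~\ref{thm:nec}, it remains to show that a recurrence with (A) and (B) is
inductive if and only if (C) and (D) hold. We use Lemma~\ref{lem:formal}
throughout.

\smallskip
\emph{Necessity of} (C). Suppose that (C) fails, and let $N\in\N$.
Lemma~\ref{lem:ops}(iii) with $Q=1+N(1-z)$ yields a profile with entries
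$1+\beta_s(N-k)$. All of them are at least $1$ for $0\le k\le N$, and one of
them equals $-1$ at $k=N+2$. A witness of accuracy $1/2$ on this range has $hN$
consecutive positive terms and a negative term after them. As $N$ is arbitrary,
the recurrence is not inductive.

\smallskip
\emph{Necessity of} (D). Let $\lambda$ be an eigenvalue with exponent $\kappa<0$
and $\lambda^d>0$, and let $N\in\N$. The profile~\eqref{eq:d} has a witness $f$
that vanishes at all nonnegative multiples of $d$ and is positive at the other
indices in $[0,N]$. Take $b\in V_\kappa$ of level $0$ with leading sequence
$\re\lambda^k$, which equals $|\lambda|^k$ when $d\mid k$. For large $M$, the
formal solution
\[
  x^Mf+b-x^{\kappa(N+1)}e
\]
is positive on $[0,N]$ and negative at all multiples of $d$ beyond $N+1$. Again
the recurrence is not inductive.

\smallskip
\emph{Sufficiency.} Suppose that (C) and (D) hold but the recurrence is not
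inductive. For every $\varrho$ there is then an $f=f_\varrho\in V$ with
\[
  f(j)\ge0\quad(-\varrho\le j<0),\qquad f(0)<0 .
\]
Write $f=f^++f^-$ with $f^+\in V_0$ and $f^-\in\bigoplus_{\kappa<0}V_\kappa$. By
adding $x^{-M}e$ with $M$ large, we may assume that no $h$-section of $f^+$ is
zero. For $0\le s<h$, let $\ell_s$ be the level of the $h$-section of $f^+$
at~$s$, and let
\[
  m_s=\max\{\ell_t:t\equiv s\bmod d\}
\]
be the level of its $d$-section at~$s$. All these objects depend on~$\varrho$.

We first show that $f^-$ is negligible:
\begin{equation}\label{eq:small}
  \deg f^-(j)-m_s\longrightarrow-\infty\quad(\varrho\to\infty)
  \qquad\text{for every fixed }j\equiv s\bmod d.
\end{equation}
This is trivial if there is no negative exponent. Otherwise let $-\delta$ be the
largest one. By~(D), Lemma~\ref{lem:run} applies to the set of all negative
exponents. Apply it to the first $N$ indices in $[-\varrho,-1]$ that are
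congruent to $s$ modulo~$d$. At one of them, say $j_0\le-\varrho+dN$, the linear
degree bounds for all lower components of the $d$-section are less than~$m_s$.
These bounds decrease by at least $\delta$ per unit of~$j$. So
$\deg f^-(j)\le m_s-\delta(j-j_0)$ for all $j\ge j_0$ in the class, and
\eqref{eq:small} follows.

Next we pass to a subsequence of the values of $\varrho$ along which two things
hold for every~$s$. First, $m_s-\ell_s$ is either bounded or tends to infinity.
In the latter case we call $s$ \emph{thin}. Second, the leading sequence of the
$h$-section of $f^+$ at $s$, divided by its norm, converges to a nonzero
solution $\gamma_s$ of $P_{0,h}$. This is possible by Lemma~\ref{lem:sec}, since
the solution space of $P_{0,h}$ has finite dimension.

Suppose $s$ is not thin. By~\eqref{eq:small}, for every fixed $k$ we have
$\deg f^-(s+hk)<\ell_s$ when $\varrho$ is large. The signs of $f$ therefore give
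\begin{equation}\label{eq:signs}
  \gamma_s(k)\ge0\quad\text{for all }k<0,
  \qquad\text{and}\qquad\gamma_s(0)\le0\quad\text{if }s=0 .
\end{equation}
By (A) and~(B), the roots of $P_{0,h}$ other than $1$ have modulus less than $1$
and are not positive. Lemma~\ref{lem:osc}(i) shows that none of them is a root
of the minimal polynomial of~$\gamma_s$. Hence $\gamma_s$ is a nonzero
polynomial in $k$, and it is positive for all sufficiently negative~$k$.

If no $s$ is thin, then $(\gamma_0,\dots,\gamma_{h-1})$ is a positive profile,
with the $f^+$ as witnesses. By~\eqref{eq:signs}, $\gamma_0$ is not constant.
This contradicts Lemma~\ref{lem:pos}(i).

So some residue class $\mathcal C\subseteq\Z/h\Z$ modulo $d$ contains a thin
element. Let $Z$ be the set of its thin elements. We have $Z\ne\mathcal C$,
because for each $\varrho$ some $s\in\mathcal C$ satisfies $\ell_s=m_s$. We
construct a positive profile with zero set~$Z$.

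Consider the $F$-linear map
\[
  V_0\longrightarrow F^{r|Z|},\qquad g\longmapsto\bigl(g(s+hk)\bigr)_{s\in Z,\ 0\le k<r}.
\]
Choose a linear right inverse on its image and extend it linearly to $F^{r|Z|}$.
In a basis of $V_0$ consisting of elements of level~$0$, this is a matrix that
does not depend on~$\varrho$. Applying it to the image of $f^+$ gives a
$\tilde f\in V_0$ that has the same image as $f^+$ and has level at most
$\max_{s\in Z}\ell_s+C$, with $C$ independent of~$\varrho$. By
Lemma~\ref{lem:Pi}(i), the $h$-sections of $f^+-\tilde f$ at $s\in Z$ vanish for
all $k\ge0$. For $s\in\mathcal C\setminus Z$ and large~$\varrho$, the level of
$\tilde f$ is less than $\ell_s$, because the elements of $Z$ are thin and $s$
is not. So the sections of $f^+-\tilde f$ and $f^+$ at such an $s$ have the same
leading sequence.

Finally, by Lemma~\ref{lem:ops}(i), a translate of~\eqref{eq:d} is a profile
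with entries $0$ on $\mathcal C$ and $1$ elsewhere. Let $f^*$ be a witness for
it. By taking $f^*$ accurate, $\varrho$ large, and then $M$ large, we obtain
witnesses
\[
  x^Mf^*+f^+-\tilde f
\]
for the tuple with entries $0$ on $Z$, $\gamma_s$ on $\mathcal C\setminus Z$,
and $1$ outside~$\mathcal C$. This is a positive profile whose zero set is a
nonempty proper subset of a residue class modulo~$d$, which contradicts
Lemma~\ref{lem:pos}(ii).
\end{proof}

With a single dominant eigenvalue, no quantifier elimination is needed.

\begin{corollary}\label{cor:one}
Suppose that a recurrence~\eqref{eq:rec} has just one dominant eigenvalue,
possibly multiple, and that it is positive. Then Algorithm~\ref{algo} terminates
for all initial values if and only if this eigenvalue is simple and no other
eigenvalue is positive.
\end{corollary}
\begin{proof}
Here $h=d=1$. The stated condition is equivalent to (A) and (B), and it
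implies~(D). It remains to derive (C) from it, with the normalization
$\kappa_0=0$, $\lambda_0=1$. If $f\in V$ has $\deg f(k)\le0$ for $0\le k\le r$,
the leading terms of the recurrence show that $S^{\min I_0}\chi_0(S)\st f$
vanishes at~$0$. If $(1-k)$ were a profile, the same would hold in the limit for
$1-k$ in place of $\st f$. But $\chi_0(S)(1-k)$ is the constant
$-\chi_0'(1)\ne0$.
\end{proof}

\begin{example}
The recurrences in Examples~1 and~2 of~\cite{KP} have the characteristic
polynomials $(z-2)(2z^2-z+1)$ and $(z-1)(z^2-4z+1)$. By
Corollary~\ref{cor:one}, the first is inductive and the second is not. The
nontermination observed there is thus genuine.
\end{example}

\begin{example}
Condition (C) cannot be omitted. For $m\ge1$, consider the two recurrences
\[
  (n+1)^m\bigl(f(n+2)-f(n)\bigr)=\pm f(n+1).
\]
Both are balanced with eigenvalues $\pm1$, and they satisfy (A), (B) and~(D)
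with $h=2$. With the plus sign, $\Phi(2)$ is obviously true. With the minus
sign, the formal solution with $f(0)=1$ and $f(1)=x^{-m}$ satisfies
\[
  f(2k)=1+o(1),\qquad f(2k+1)=x^{-m}(1-k+o(1))\qquad(k\ge0).
\]
So $(1,1-k)$ is a profile and (C) fails. Since $m$ is arbitrary, no fixed number
of terms in the expansions of the quotients $p_i/p_r$ in powers of $1/x$
determines whether the procedure terminates.
\end{example}

\begin{example}
Condition (D) cannot be omitted either. The recurrence
\[
  (n+1)\bigl(f(n+3)-f(n+1)\bigr)+f(n+2)-f(n)=0
\]
has the upper eigenvalues $\pm1$ and the lower eigenvalue $-1$ with
exponent~$-1$. It satisfies (A) and~(B). The space $V_0$ consists of all
sequences of period~$2$. Hence, for every $2$-section $g$ with $\deg g(k)\le0$
on~$\N$, the sequence $\st g(k)$ is constant for $k\ge1$, and (C) holds. But
$d=2$, so (D) fails.
\end{example}

\begin{rem}
Apply Farkas' lemma to $\Phi(\varrho,x)$ over the ordered subfield $K(x)$
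of~$F$. It shows that a recurrence is inductive exactly when its operator
$\sum p_i(x)S^i$ has a left multiple $S^\varrho-\sum_{i<\varrho}c_i(x)S^i$ whose
coefficients $c_i\in K(x)$ are nonnegative for large~$x$.
Theorem~\ref{thm:main} therefore also solves the problem of~\cite{RR,BF} for
recurrences with polynomial coefficients.
\end{rem}

\subsection{Order Three}

As in~\cite{KP}, consider a balanced recurrence of order three whose
characteristic polynomial $\chi$ is a constant multiple of
\[
  (z-1)(z^2+uz+v).
\]
Being balanced forces $v\ne0$. The roots of the quadratic factor lie in the open
unit disc when $(u,v)$ lies in the triangle $|u|-1<v<1$. There
Corollary~\ref{cor:one} reads as follows.

\begin{corollary}\label{cor:three}
For such a recurrence with $|u|-1<v<1$, Algorithm~\ref{algo} terminates for all
initial values if and only if $z^2+uz+v$ has no positive root, that is, if and
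only if
\[
  (u>0\land v>0)\ \lor\ 4v>u^2 .
\]
\end{corollary}

\begin{rem}
Kauers and Pillwein describe their Conjecture~1 as the statement that the
absence of a positive root implies termination. Corollary~\ref{cor:three} proves
this statement and its converse. The inequality displayed in the arXiv version
of the conjecture, $(u>1\land v>0)\lor4v>(u+1)^2$, describes a different region
and appears to be misprinted. It holds at $(u,v)=(-1,\frac1{10})$, where the
quadratic factor has two positive roots and the recurrence is not inductive.
\end{rem}

We can also treat the boundary of the triangle. On the side $v=-u-1$, the
eigenvalue $1$ is multiple. On the side $v=u-1$, the eigenvalues are $1$, $-1$
and $-v$, so either a dominant eigenvalue is multiple or $h=2$ and $(-v)^2>0$.
On both sides (B) fails. On the remaining side, $v=1$ and $|u|<2$, the
eigenvalues are $1,\zeta,\bar\zeta$ with $|\zeta|=1$, and (B) holds exactly when
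$\zeta$ is a root of unity. Its order is then $h\ge3$, and everything depends
on~(C). Apart from a borderline case, which is left to Theorem~\ref{thm:main},
this condition can be made explicit. Let $m=\deg p_3$, write
\[
  \sum_{i=0}^3p_i(x)z^i=x^m\chi(z)+x^{m-1}\psi(z)+\cdots,
\]
and put
\[
  \alpha_\lambda=-\frac{\psi(\lambda)}{\lambda\chi'(\lambda)},\qquad
  \alpha=\alpha_\zeta-\alpha_1,\qquad
  \theta=\re\alpha+\tan(\pi/h)\,|\im\alpha| .
\]

\begin{theorem}\label{thm:edge}
Let a balanced recurrence of order three have the eigenvalues
$1,\zeta,\bar\zeta$, where $\zeta$ is a root of unity of order $h\ge3$. It is
inductive if $\theta<0$, and it is not inductive if $\theta>0$.
\end{theorem}
\begin{proof}
In the proof of Lemma~\ref{lem:dec}, carried out with complex coefficients and
$q=1$, the equation for $\gamma_1$ is $\chi(S)\gamma_1=-\psi(S)\gamma_0$. It is
satisfied by $\gamma_0=\lambda^k$ and $\gamma_1=\alpha_\lambda k\lambda^k$. This
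gives formal solutions
\[
  \varphi_\lambda(k)=\lambda^k\bigl(1+\alpha_\lambda k/x+O(x^{-2})\bigr)
  \qquad(\lambda=1,\zeta),
\]
with $\varphi_1$ real. Every $f\in V$ has the form
$a\varphi_1+\re(w\varphi_\zeta)$ with $a\in F$ and $w\in F[\mathrm i]$.

The set of $\omega\in\mathbb C$ with $1+\re(\omega\zeta^j)\ge0$ for all $j$ is a
regular $h$-gon with inradius~$1$. Its edge for $j=0$ consists of the points
$-1+\mathrm it$ with $|t|\le\tan(\pi/h)$. If $a=1+o(1)$ and
$w\zeta^s=-1+\mathrm it+o(1)$, then
\begin{equation}\label{eq:drift}
  f(s+hk)-f(s)=-\frac{hk}{x}\bigl(\re\alpha+t\im\alpha+o(1)\bigr).
\end{equation}

Let $\theta>0$. Choose $|t|<\tan(\pi/h)$ with $\re\alpha+t\im\alpha>0$, and take
$a=1$ and $w=-1+\mathrm it$. Then $f(j)>0$ whenever $h\nmid j$, and
$f(0)=O(x^{-2})$. By~\eqref{eq:drift}, $f$ is positive at all negative indices
and $f(h)<0$. So the recurrence is not inductive.

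Let $\theta<0$, and suppose that (C) fails, with $\beta_s=1$. A witness for
$\varepsilon=1/3$ and $N=1$ has $f(0),\dots,f(h-1)>0$ and $f(s+h)\le f(s)/2$.
Scale it to level~$0$ by a power of~$x$. Its leading sequence has period $h$ and
is nonnegative and nonzero, so its mean $\st a$ is positive, and we may assume
$\st a=1$. From $\st f(s+h)=\st f(s)$ we get $\st f(s)=0$. Hence
$w\zeta^s=-1+\mathrm it+o(1)$ with $|t|\le\tan(\pi/h)$. Now~\eqref{eq:drift}
gives $f(s+h)>f(s)$, a contradiction. So (C) holds. There are no lower
eigenvalues, and Theorem~\ref{thm:main} shows that the recurrence is inductive.
\end{proof}

\begin{example}
For $a,b\in K$, the recurrence
\[
  (n+1)f(n+3)-(n+1+a)f(n+2)+(n+1+b)f(n+1)-(n+1)f(n)=0
\]
has the eigenvalues $1,\pm\mathrm i$. We find
$\alpha=-\frac34(a-b)-\frac{\mathrm i}4(a+b)$, and so
$\theta=\frac12\max(2b-a,\,b-2a)$. If $a>2b$ and $2a>b$, then
Algorithm~\ref{algo} decides nonnegativity for every choice of initial values.
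If $a<2b$ or $2a<b$, it proves the nonnegativity of no solution at all.
\end{example}

\end{document}
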